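# Unbiased potential surfaces and nearly optimal recall

Claude

*Autonomous unpublished manuscript*

An associative memory is probed with noisy copies of its stored points. Call it *unbiased* if each point is recalled exactly as often as it is presented. We ask which of the additive potential surfaces of Dembo and Zeitouni are unbiased, and how much accuracy this costs. For a given rotation-invariant noise, *exactly one* force law, up to scale, is unbiased for all stored sets: Coulomb's law, screened by the tail of the noise. For equally likely memories, its error probability is at most *twice* that of the optimal decoder under Gaussian noise, and at most *six times* under log-concave noise. These bounds hold for every stored set, every noise level, and every dimension $N\ge3$. They can fail completely for heavy-tailed noise. Bounds are also obtained for unequal frequencies and for single-bit relaxation on the hypercube.

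## I. INTRODUCTION

Hopfield's network [1] recalls a memory by descending an energy surface. Dembo and Zeitouni [2] (see also [3]) determined the surfaces that meet three requirements: (P1) invariance under rigid motions, (P2) additivity over the stored points, and (P3) absence of spurious minima. They found that the potential of a single memory must have a nonpositive Laplacian away from that memory. This leaves two matters unsettled.

(a) The axioms end in an inequality, so a whole function remains to be chosen.

(b) Correct recall is guaranteed only within half the minimal distance between memories. The guarantees we know for later dense memories [4–6] concern random or well-separated patterns. They do not compare the error probability of an arbitrary stored set with the best possible one.

One might try to imitate the minimal-distance classifier by making the potential very steep. That classifier, however, favors some memories over others. Of three equally spaced collinear points, presented equally often in Gaussian noise, it returns the middle one less than a third of the time. We therefore consider a fourth requirement.

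(P4) Each memory is recalled with the probability with which it is presented.

Let $N\ge3$. Store distinct points $u_1,\dots,u_K\in\mathbb R^N$ with charges $w_i>0$, $\sum w_i=1$. For a kernel $g\in C^2(0,\infty)$, write $g_i(x)=g(|x-u_i|)$, and use subscripts in the same way for other radial functions. The potential is $V=-U$, and the evolution is

$$\dot x=\nabla U(x),\qquad U=\sum_i w_i g_i. \tag{1}$$

The basin $B_i$ is the set of points whose trajectories tend to $u_i$.

The probe is $x(0)=Y=u_I+Z$, where $P(I=i)=w_i$ and $Z$ is independent of $I$. In $\mathbb R^N$ we always assume that $Z$ has a density $p(|z|)$, with $p$ positive and continuous on $(0,\infty)$. Thus $Y$ has density $q=\sum w_ip_i$. Set $J=i$ when $Y\in B_i$. Then (P4) reads $P(J=i)=w_i$ for all $i$.

Let $T(r)=P(|Z|>r)$, and let $\omega$ be the area of the unit sphere.

**Theorem 1.** The following are equivalent.

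(a) (P4) holds for every finite set with equal charges.

(b) (P4) holds for every finite set with arbitrary charges.

(c) Up to a positive factor and an additive constant,

$$g(r)=\frac1\omega\int_r^\infty \frac{T(s)}{s^{N-1}}\,ds. \tag{2}$$

*Remarks.* (1) We call (2) the *matched* kernel. It satisfies $\Delta g=p$ away from the origin. Hence (P4) implies (P3), and the inequality of Ref. 2 becomes the statement that the noise density is nonnegative.

(2) The implication (c)⇒(b) is an instance of a known principle: a field whose divergence is the difference of two measures transports one to the other [7,8]. This principle underlies gravitational allocation [9,10], electrostatic generative models [11], and Beckmann transport models [12]. The new part of Theorem 1 is the converse (a)⇒(c).

The transport principle fixes the law of $J$, but it does not say how often $J=I$. A decoder that ignores the probe and guesses according to $w$ also satisfies (P4). By Theorem 1, no parameter is left with which to improve the accuracy. Our main result, Theorem 2, shows that for log-concave noise little improvement is possible anyway.

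Section II contains the error bounds. Section III treats the hypercube, and Sec. IV discusses implementation and open points. The proofs are in the Appendix.

## II. BASINS OF ATTRACTION AND ERROR PROBABILITY

From now on $g$ is given by (2) and $K\ge2$. Let $P_e=P(J\ne I)$, and let $P^*$ be the smallest error probability of any rule that estimates $I$ from $Y$. For equal charges and nonincreasing $p$, the minimal-distance classifier attains $P^*$.

**Theorem 2.** Let the charges be equal.

(a) If the noise is Gaussian, then $P_e\le2P^*$.

(b) If the noise density is log-concave, then $P_e\le6P^*$.

(c) If $T(r)\sim r^{-\gamma}$ as $r\to\infty$, with $0<\gamma<1$, then for every $\epsilon>0$ there is a stored set with $P^*<\epsilon$ and $P_e>1-\epsilon$.

*Remarks.* (1) In (a) and (b), every sequence of codes has the same error exponent under (1) as under maximum-likelihood decoding. In particular, the matched memory attains the Shannon capacity of the Gaussian channel.

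(2) Drawing an index from the posterior distribution is also unbiased, and its error is at most $2P^*$ by the inequality of Cover and Hart [13]. Part (a) gives the same guarantee for deterministic descent on a fixed additive surface.

(3) No fixed power law $g=r^{-2m}$ from Ref. 2 has such a guarantee in Gaussian noise. Store $0$ and $\pm Le_1$. The basin of $0$ contains a ball about $Le_1/2$ with radius proportional to $L$, so $P_e/P^*\to\infty$ as $L\to\infty$.

The proof starts from a bound on the time that the trajectory spends in any set. It is a variant of identities in Refs. 8 and 10.

**Lemma 1.** Almost surely the trajectory from $Y$ reaches a memory at a finite time $\tau$. For every measurable $\psi\ge0$,

$$E\int_0^\tau\psi(x(t))\,dt\le\int_{\mathbb R^N}\psi(x)\,dx. \tag{3}$$

For example, $\psi=|\nabla U|$ shows that the mean length of the recall path is at most $E|Z|$, whatever is stored.

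Next consider the region where one memory supplies more than half of $U$. The mass that escapes from this region can be charged to the errors of the minimal-distance classifier. To state this, define the radial functions

$$a=-\frac{g'}g,\qquad c=\frac pg,\qquad D=a^2-c=-\Delta\log g,$$

$$\tilde p(r)=g(r)\Big[a(r)^2-\inf_{s\le r}D(s)\Big].$$

**Lemma 2.** Let the charges be equal, $p$ nonincreasing, and $c$ nondecreasing. If

$$\int_{|z|>r}\tilde p(|z|)\,dz\le M\,T(r)\quad\text{for all }r>0, \tag{4}$$

then $P_e\le(1+M)P^*$.

Condition (4) involves only the noise. Parts (a) and (b) of Theorem 2 therefore follow from two statements about functions of one variable.

**Lemma 3.** For log-concave noise, $c$ is nondecreasing and (4) holds with $M=3+\ln7<5$.

**Lemma 4.** For Gaussian noise, $D$ is nonincreasing. Hence $\tilde p=p$, and (4) holds with $M=1$.

For unequal charges the optimal rule also uses the frequencies $w_i$. A different argument gives a weaker factor, which still preserves error exponents.

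**Theorem 3.** For Gaussian noise and arbitrary charges,

$$P_e\le4P^*\Big[1+\sqrt{2N+4\ln(1/P^*)}\,\Big]. \tag{5}$$

## III. DISCRETE TIME RECALL ON THE UNIT HYPERCUBE

Ref. 2 notes that single-bit relaxation on its potentials might stop at points that were not stored. The discrete analogue of (2) has no such points.

Store the $u_i$ in $\{-1,1\}^N$. Let the noise flip each bit independently with probability $\delta\in(0,\frac12)$, so that $p(r)=\delta^r(1-\delta)^{N-r}$ at Hamming distance $r$. Define $U$ as in (1), using Hamming distances and

$$g(r)=\sum_{k=r}^{N-1}f(k),\qquad f(k)=\int_0^\delta s^k(1-s)^{N-1-k}\,ds. \tag{6}$$

A *descent rule* flips one bit at a time, strictly increasing $U$. It halts when no such flip exists, and it may also halt at a memory. The algorithm of Ref. 2 is an example.

The *proportional rule* at state $x$ chooses its action with probability proportional to the following weights. Moving to a neighbor $y$ has weight $[U(y)-U(x)]^+$. Halting has weight $w_i$ if $x=u_i$, and zero otherwise.

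**Theorem 4.** (a) Every descent rule halts at a memory.

(b) The proportional rule satisfies (P4).

(c) For equal charges, every descent rule satisfies $P_e\le P^*/\delta$.

Thus single-bit descent decodes every binary code within a factor of the optimum that depends neither on the code nor on its length.

## IV. IMPLEMENTATION AND POSSIBLE EXTENSIONS

### A. Implementation and complexity

With the matched kernel, (1) becomes

$$\dot x=\sum_jw_j\eta_j\,(u_j-x),\qquad \eta_j=\frac{T(|x-u_j|)}{\omega|x-u_j|^N}.$$

This is the two-layer network of Ref. 2, with $O(NK)$ connections and a different response function in the intermediate layer. For Gaussian noise, $T$ is a chi-square tail. The response depends on the noise alone, so it need not be retuned when memories are added. We claim no saving in operations over minimal-distance search.

### B. Open points

The best constants in Theorem 2(a) and (b) exceed 1, because the optimal classifier can be biased. We do not know their values. Nor have we determined whether the factors in (5) and in Theorem 4(c) can be replaced by absolute constants.

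## APPENDIX

**Proof of Lemma 1.** Away from the memories, $\nabla U$ is a $C^1$ field with divergence $q$. Let $\varphi_t$ be its flow there. By Liouville's formula and the substitution $x=\varphi_t(y)$, the left side of (3) equals

$$\int\psi(x)\int q(\varphi_{-t}x)\exp\Big[-\int_0^tq(\varphi_{-s}x)\,ds\Big]dt\,dx .$$

The inner integral runs over the backward lifetime of $x$ and is at most 1. This proves (3), with $\tau$ the forward lifetime.

A trajectory cannot leave a ball that contains all the memories. Applying (3) to the indicators of such balls gives $\tau<\infty$ almost surely. A bounded trajectory with finite lifetime must tend to a memory. □

**Proof of Theorem 1.** Clearly (b) implies (a). Assume (c). A path that reaches $u_i$ from outside the ball of radius $\rho$ about $u_i$ has length at least $\rho$ inside that ball. By (3),

$$\rho\,P(J=i,\ |Y-u_i|>\rho)\le\int_{|x-u_i|<\rho}|\nabla U|\le w_i\rho+O(\rho^N).$$

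Hence $P(J=i)\le w_i$. Both sides sum to 1, so (b) holds.

Now assume (a), and put $\kappa(r)=-\omega r^{N-1}g'(r)$. We must show that $\kappa$ is a positive multiple of $T$. The idea is to measure the basin of a weak memory placed near a strong one.

*Step 1: $\kappa>0$ and $\kappa'\le0$.* If $\kappa(r)\le0$, a single memory attracts no point at distance greater than $r$, contrary to (a). If $\kappa'(r)>0$, store the $2N$ points $\pm re_k$. This is a finite version of the sphere used in Ref. 2. The origin is a critical point of $U$ whose Hessian is $\Delta g(r)/N<0$ times the identity. It attracts an open set, again contrary to (a).

*Step 2: two unequal charges.* Fix $v\ne0$ and put $d=|v|$. For $\epsilon=1/n$, consider

$$U(x)=g(|x|)+\epsilon g(|x-v|).$$

By Step 1, the attraction is unbounded at $0$ and at $v$. Each therefore has a small ball, contained in its basin, on whose boundary the field points strictly inward.

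The two basins $B_0,B_v$ cover almost every point. To see this, let $S$ be the set of points in a large closed ball whose trajectories never enter the two small open balls. It is compact and forward invariant. Add a constant so that $U\ge0$ on $S$. Since $\Delta U\ge0$, the flow has Jacobian at least 1, and so

$$\int_SU\circ\varphi_1\le\int_{\varphi_1S}U\le\int_SU.$$

But $U\circ\varphi_1>U$ off the axis through $0$ and $v$, because the two forces cannot cancel there. Thus $S$ is null.

Replace the charge at $0$ by $n$ distinct charges $1/n$, and let their positions tend to $0$. All $n+1$ charges are now equal, so (a) applies. The small balls remain trapping, and the one about $v$ remains in the basin of $v$. By continuous dependence of trajectories, the indicator of that basin converges to $1_{B_v}$ on $B_0\cup B_v$. Passing to the limit gives

$$P(Z\in B_v)+\epsilon P(v+Z\in B_v)=\epsilon. \tag{A1}$$

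*Step 3: an identity along trajectories.* For $x$ off the axis, let $r_0=|x|$ and $r_1=|x-v|$. Let $\theta_0<\theta_1$ be the angles that $x$ and $x-v$ make with $v$. Put $A_k=F(\theta_k)$, where

$$F(\theta)=\int_0^\theta\sin^{N-2}s\,ds\Big/\int_0^\pi\sin^{N-2}s\,ds .$$

Then $A_0(Z)$ is uniform on $(0,1)$ and independent of $|Z|$. The equations of motion give

$$\omega\dot\theta_0=-\frac{\epsilon\kappa(r_1)\sin(\theta_1-\theta_0)}{r_0r_1^{N-1}},\qquad \omega\dot\theta_1=\frac{\kappa(r_0)\sin(\theta_1-\theta_0)}{r_1r_0^{N-1}}.$$

So $A_0$ decreases and $A_1$ increases. Since $r_0\sin\theta_0=r_1\sin\theta_1$,

$$-dA_0=\epsilon\,\frac{\kappa(r_1)}{\kappa(r_0)}\,dA_1. \tag{A2}$$

A trajectory ending at $v$ has $A_0\to0$, and one ending at $0$ has $A_1\to1$. Also, $r_0$ decreases while $r_0\ge d$.

The sine rule $r_1\sin(\theta_1-\theta_0)=d\sin\theta_0$ gives three further facts.

(G1) For fixed $\eta>0$, if $A_0\to0$ with $\eta\le A_1\le1-\eta$, then $x\to v$.

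(G2) For fixed $d_1>d$, if $A_0\to0$ with $|x|\ge d_1$, then $A_1\to0$.

(G3) For $|x|\ge L\ge2d$ we have $A_0\le A_1\le(1+\zeta_L)A_0$, where $\zeta_L\to0$ as $L\to\infty$. Indeed, $\theta_1/\theta_0\le1+\pi d/[2(L-d)]$, and $F(\theta)/\theta^{N-1}$ is nonincreasing.

*Step 4: the lower bound on $\kappa$.* Take $0<\ell<\kappa(0+)/\kappa(d)$, and choose $\eta>0$ with $\ell<(1-2\eta)\kappa(0+)/\kappa(d)$. Fix $d_1>d$. Consider an off-axis point with $|x|\ge d_1$ and $A_0(x)<\ell\epsilon$, where $\epsilon$ is small.

By (G2), $A_1(x)\le\eta$. If $x\in B_0$, then $A_1$ traverses $[\eta,1-\eta]$. By (G1) and (A2), $A_0$ would then fall by more than $\ell\epsilon$, which is impossible. So almost every such point lies in $B_v$, and (A1) gives $T(d_1)\,\ell\epsilon\le\epsilon$.

It follows that $\kappa(0+)$ is finite, and we normalize it to 1. Letting $\ell\uparrow1/\kappa(d)$ and $d_1\downarrow d$ gives $\kappa(d)\ge T(d)$. This holds for every $d>0$.

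*Step 5: the upper bound on $\kappa$.* For off-axis $x\in B_v$, integration of (A2) gives

$$A_0(x)\le\epsilon\int\frac{dA_1}{\kappa(r_0)}\le\frac{\epsilon}{\kappa(\max\{|x|,d\})}. \tag{A3}$$

Hence $P(v+Z\in B_v)\to0$ as $\epsilon\to0$. Let $\sigma_\epsilon(\rho)$ be the fraction of the sphere $|x|=\rho$ that lies in $B_v$. By (A1),

$$E\,\sigma_\epsilon(|Z|)/\epsilon\to1. \tag{A4}$$

The fraction $\sigma_\epsilon(\rho)$ is at most the supremum of $A_0$ on that part of the sphere.

If $\rho<d$, then $A_0(x)\to0$ forces $A_1(x)\to1$. The integral in (A3) then tends to zero, so $\sigma_\epsilon(\rho)/\epsilon\to0$.

If $\rho>d$, then (G1) bounds that integral by $2\eta/\kappa(\rho)+1/\kappa(d)+o(1)$, for any $\eta>0$. So $\limsup\sigma_\epsilon(\rho)/\epsilon\le1/\kappa(d)$.

It remains to control large radii. Fix $L\ge2d$. By (G3), $A_1$ increases by at most $\zeta_LA_0(x)$ while $r_0\ge L$. Using $\kappa\ge T$ in (A3), we get

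$$A_0(x)\le\frac{\epsilon\zeta_LA_0(x)}{T(|x|)}+\frac{\epsilon}{T(L)}.$$

Thus $\sigma_\epsilon(\rho)/\epsilon\le2/T(L)$ whenever $T(\rho)\ge2\epsilon\zeta_L$. The other radii have probability at most $2\epsilon\zeta_L$, since $T(|Z|)$ is uniform. The reverse Fatou lemma and (A4) now give

$$1\le T(d)/\kappa(d)+2\zeta_L.$$

Letting $L\to\infty$ yields $\kappa(d)\le T(d)$. □

**Proof of Lemma 2.** Let $C_i$ be the Voronoi cell of $u_i$, so that $KP^*=\sum_i\int_{C_i^c}p_i$. Fix $i$ and put

$$R=\sum_{j\ne i}g_j/g_i,\qquad \phi=\min(R,1).$$

Since $g$ decreases, $\{R<1\}\subset C_i$. On a trajectory that ends at another memory, $\phi$ rises from $\phi(Y)$ to 1. Therefore, by (3),

$$\begin{aligned}P(I=i,J\ne i)&\le E[\phi(Y);I=i]+E[1-\phi(Y);J\ne i]\\&\le\frac1K\int p_i\phi+\int_{R<1}(\nabla U\cdot\nabla R)^+ .\end{aligned} \tag{A5}$$

Let $\alpha_j=-\nabla\log g_j$, a vector of length $a_j$. Let $\bar\alpha$ be the average of the $\alpha_j$, $j\neq i$, with weights proportional to $g_j$. Then

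$$K\nabla U=-g_i(\alpha_i+R\bar\alpha),\qquad\nabla R=R(\alpha_i-\bar\alpha).$$

Consequently

$$K\nabla U\cdot\nabla R=g_iR\Big[\frac{1+R}2\big(|\bar\alpha|^2-a_i^2\big)-\frac{1-R}2|\bar\alpha-\alpha_i|^2\Big].$$

For $R<1$ the last term can be dropped. Jensen's inequality then gives

$$K(\nabla U\cdot\nabla R)^+\le\sum_{j\ne i}g_j(a_j^2-a_i^2)^+ .$$

On $C_i$ we also have $p_i\phi\le p_iR=c_i\sum_{j\ne i}g_j$. So (A5) becomes

$$KP(I=i,J\ne i)\le\int_{C_i^c}p_i+\sum_{j\ne i}\int_{C_i}g_j\big[c_i+(a_j^2-a_i^2)^+\big]. \tag{A6}$$

For $s\le r$ we have $c(s)\le c(r)=a(r)^2-D(r)$, and hence

$$c(s)+[a(r)^2-a(s)^2]^+=\max\{c(s),\,a(r)^2-D(s)\}\le\tilde p(r)/g(r).$$

On $C_i$ we have $|x-u_i|\le|x-u_j|$, so the last integrand in (A6) is at most $\tilde p_j$. Summing over $i$ gives

$$KP_e\le KP^*+\sum_j\int_{C_j^c}\tilde p_j .$$

The cell $C_j$ is convex and contains $u_j$. Its complement therefore meets each ray from $u_j$ in a half-line or not at all. Applying (4) on each ray gives $\int_{C_j^c}\tilde p_j\le M\int_{C_j^c}p_j$. □

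The next two proofs use a standard fact [15]. A log-concave density on the line has a log-concave survival function, a nondecreasing hazard rate, and a nonincreasing mean residual life.

**Proof of Lemma 3.** The function $p(r)$ is nonincreasing and log-concave. Put $n=N-2$. Exchanging the order of integration in (2) gives

$$\frac1{c(r)}=\frac1n\int_0^\infty\frac{p(r+s)}{p(r)}\,(r+s)\big[(1+s/r)^n-1\big]\,ds .$$

The ratio $p(r+s)/p(r)$ is nonincreasing in $r$. The rest of the integrand is a polynomial in $1/r$ with nonnegative coefficients. Hence $c$ is nondecreasing.

Change variable to $t=n\ln r$. The random variable $S=n\ln|Z|$ has survival function $k(t)=T(r)$ and density $h(t)=\omega r^Np(r)/n$. This density is log-concave. Moreover, $h(t)e^{-3t}$ is nonincreasing, because $N/n\le3$. Define

$$m(t)=\int_0^\infty k(t+s)e^{-s}ds,\qquad b=k/m.$$

Then $m'=m-k$, $g=r^{-n}m/(n\omega)$, and $a=nb/r$. We have $b\ge1$, and $b$ is nondecreasing because $k$ is log-concave. Therefore

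$$D=\frac{da}{dr}+\frac{N-1}ra=\frac{n^2}{r^2}\Big(\frac{db}{dt}+b\Big)\ge\frac{n^2}{r^2}.$$

It follows that $\tilde p\le gn^2(b^2-1)/r^2$, or

$$\omega r^{N-1}\tilde p\,dr\le m(b^2-1)\,dt=\big[-m'-k(\ln m)'\big]\,dt.$$

Integrate over $t>t_0$ and divide by $k(t_0)$. This division amounts to conditioning on $S>t_0$. After a translation we may thus assume $t_0=0$ and $k(0)=1$. By Tonelli's theorem, it suffices to prove

$$m(0)+E\ln\frac{m(0)}{m(S)}\le3+\ln7. \tag{A7}$$

Let $H=h(t_*)$ be the maximum of $h$ on $[0,\infty)$. For $0\le t\le t_*$ we have $h(t)\ge He^{-3(t_*-t)}$, so

$$1-k(t_*)\ge H(1-e^{-t_*})/3.$$

Beyond $t_*$ the hazard rate is at least $H$, so $\int_{t_*}^\infty k\le k(t_*)/H$. Together these give

$$m(0)\le1-e^{-t_*}+k(t_*)/H\le3/H.$$

Also $m(0)\le1$.

In the other direction, use $k(t+s)\ge k(t)-Hs$ and the inequality $e^{-z}\ge(2-z)/(2+z)$ for $z\ge0$. With $z=k(t)/H$,

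$$m(t)\ge\int_0^\infty[k(t)-Hs]^+e^{-s}ds=H(z-1+e^{-z})\ge\frac{k(t)^2}{2H+k(t)} .$$

Thus $m(0)/m(S)\le7/k(S)^2$. Since $k(S)$ is uniform on $(0,1)$, the expectation in (A7) is at most $\ln7+2$. □

**Proof of Lemma 4.** By scaling, take unit variance. Put $y=r^2/2$ and $\nu=N/2-1$. The function $g$ solves $\Delta g=p-\delta_0$ and vanishes at infinity. It is therefore half the integral of the centered Gaussian densities over variances in $(0,1)$:

$$g=\tfrac12(2\pi)^{-N/2}\int_1^\infty\lambda^{\nu-1}e^{-\lambda y}\,d\lambda .$$

Let $\beta(y)$ and $v(y)$ be the mean and variance of $\lambda$ under the density proportional to this integrand. Then $\beta'=-v$ and $a=r\beta$. Integration by parts gives $c=2(y\beta-\nu)$. Hence

$$D=2\nu+2y\beta(\beta-1). \tag{A8}$$

Suppose $N\ge4$. The gamma density of shape $\nu$ is then log-concave, and $y(\beta-1)$ is its mean residual life at $y$. Both $\beta$ and $y(\beta-1)$ are positive and nonincreasing, so $D$ is nonincreasing.

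Suppose $N=3$. Comparing (A8) with $D=\operatorname{div}(\beta x)=N\beta-2yv$ gives

$$\beta-yv=(y\beta-\nu)(\beta-1).$$

Differentiating (A8) and using this identity, we obtain

$$\frac12\frac{dD}{dy}=(y\beta-\nu)(\beta-1)^2-y\beta v .$$

The density of $\lambda-1$ is proportional to $(1+s)^{-1/2}e^{-ys}$, which is a mixture of exponential densities. The variance of such a mixture is at least its squared mean. So $v\ge(\beta-1)^2$, and $dD/dy<0$. □

**Proof of Theorem 2.** Parts (a) and (b) follow from Lemmas 2–4.

For (c), store the points of $\ell\mathbb Z^N$ that lie in the ball of radius $L$. Then $P^*\le T(\ell/2)$. Let $L\to\infty$, and follow a memory $u$ with $u/L\to\xi$, where $0<|\xi|<1$.

Uniformly on compact subsets of $\{0<|x-u|\le\ell/2\}$, the field $KL^{\gamma-1}\nabla U$ converges to the constant vector

$$G=\frac1{\omega\ell^N}\int_{|y|<1}\frac{y-\xi}{|y-\xi|^{N+\gamma}}\,dy .$$

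This is convergence of Riemann sums. The singularity causes no difficulty, since memories within distance $\eta L$ of $u$ contribute $O(\eta^{1-\gamma})+o(1)$. Reflection in the hyperplane through $\xi$ orthogonal to $\xi$ shows that $G\ne0$.

Take a probe $u+z$ with $|z|<\ell/8$ and $z$ not parallel to $G$. For large $L$ its path is nearly straight, and it reaches a point with $G\cdot(x-u)=|G|\ell/4$. There $U$ exceeds all its values on the sphere $|x-u|=\ell/8$. Since $U$ increases along trajectories, the probe never reaches $u$.

Averaging over $\xi$ and $z$, Fatou's lemma gives $\liminf_{L\to\infty}P_e\ge1-T(\ell/8)$. Now choose $\ell$ with $T(\ell/8)<\epsilon$. □

**Proof of Theorem 3.** Take unit variance, and let $\pi_i=w_ip_i/q$ be the posterior probabilities. Draw $I'$ from $\pi(Y)$, independently of $I$ given $Y$, and put $P_s=P(I'\ne I)$. Then

$$P^*\le P_s=1-E\sum_i\pi_i(Y)^2\le2P^* .$$

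We have $P_e=1-E\pi_J(Y)$. By (P4), $E\pi_J(u_J)=E\pi_I(u_I)$. Along the recall path, $\pi_J$ changes by at most half the sum of the total variations of all the $\pi_i$. So (3) gives

$$P_e\le E[1-\pi_I(u_I)]+\frac12\sum_{i,j}w_j\int|\nabla g_j\cdot\nabla\pi_i| .$$

We now compare the flow with straight segments, as is done for rectified flows [14]. Put $\rho_i(t)=\pi_i(u_I+tZ)$. By (2) and polar coordinates, the preceding inequality reads

$$P_e\le E[1-\rho_I(0)]+E\int_0^1\frac12\sum_i|\dot\rho_i|\,dt. \tag{A9}$$

The function $1/\rho_I(t)$ is a sum of exponentials, hence convex. For $0\le t\le1$ we therefore have $\rho_I(t)\ge\min\{\rho_I(1),\rho_I(-1)\}$. By the symmetry of $Z$,

$$E[1-\rho_I(t)]\le2P_s .$$

Let $\mu(t)=\sum_i\rho_i(t)\,Z\cdot u_i$. Then $\dot\rho_i=\rho_i(Z\cdot u_i-\mu)$ and $\dot\mu=\sum_i\rho_i(Z\cdot u_i-\mu)^2$. Since $\sum_i\dot\rho_i=0$,

$$\frac12\sum_i|\dot\rho_i|\le\sum_{i\ne I}|\dot\rho_i|\le\sqrt{(1-\rho_I)\dot\mu}.$$

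Put $Z'=Y-u_{I'}$. The pairs $(I,Z)$ and $(I',Z')$ are exchangeable, and $E\mu(0)=E[Z\cdot u_I]=0$. Hence

$$E\int_0^1\dot\mu\,dt=E[Z\cdot(Z-Z')]\le2E[|Z|^2;I'\ne I]\le8P_s\ln\frac{2^{N/2}}{P_s}.$$

The last step is Jensen's inequality conditional on $I'\ne I$, together with $Ee^{|Z|^2/4}=2^{N/2}$. Applying the Cauchy–Schwarz inequality in (A9) gives

$$P_e\le2P_s\Big[1+\sqrt{2N\ln2+4\ln(1/P_s)}\,\Big],$$

which implies (5). □

**Proof of Theorem 4.** Integrating the derivative of $s^r(1-s)^{N-r}$ over $(0,\delta)$ gives

$$rf(r-1)-(N-r)f(r)=p(r)-1_{r=0},$$

where terms with coefficient zero are omitted. Let $w(x)$ be the charge at $x$. Summing over the memories, we obtain

$$W(x):=w(x)+\sum_{y\sim x}[U(y)-U(x)]^+=q(x)+\sum_{y\sim x}[U(x)-U(y)]^+. \tag{A10}$$

Since $q>0$, every state without a charge has a neighbor with larger $U$. This proves (a).

Under the proportional rule, a state $x$ is visited either initially or from a neighbor with smaller $U$, and never twice. By (A10) and induction on the value of $U$, it is visited with probability $W(x)$. The rule therefore halts there with probability $w(x)$. This proves (b).

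For (c), let $r_j$ be the Hamming distance from $x$ to $u_j$. Call $x$ *safe for $i$* if $r_j>r_i$ for all $j\ne i$ and

$$\sum_{j\ne i}\frac{f(r_j-1)}{f(r_i)}\le1 .$$

From a safe state, a flip away from $u_i$ changes $KU$ by at most $-f(r_i)+\sum_{j\ne i}f(r_j-1)\le0$. Such a flip is never made.

By (6), $f$ is decreasing and log-convex. After a flip toward $u_i$, the $j$th ratio is therefore at most

$$\frac{f(r_j-2)}{f(r_i-1)}\le\frac{f(r_j-1)}{f(r_i)},$$

and the new state is again safe. No other memory is safe for $i$, so by (a) the descent ends at $u_i$.

Put $\lambda=\delta/(1-\delta)<1$. By (6), $f(k+1)\le\lambda f(k)$. Hence $x$ is safe for $i$ whenever $\sum_{j\ne i}\lambda^{r_j-r_i}\le\lambda$. This condition says that the posterior probability of $i$ is at least $1-\delta$.

Let $e(x)$ be the conditional error probability of the optimal rule given $Y=x$. If $e(x)\le\delta$, the descent agrees with that rule. Otherwise its conditional error is at most $1\le e(x)/\delta$. Averaging over $Y$ gives (c). □

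---

[1] J. J. Hopfield, Proc. Natl. Acad. Sci. U.S.A. **79**, 2554 (1982).

[2] A. Dembo and O. Zeitouni, Phys. Rev. A **37**, 2134 (1988).

[3] C. M. Bachmann, L. N. Cooper, A. Dembo, and O. Zeitouni, Proc. Natl. Acad. Sci. U.S.A. **84**, 7529 (1987).

[4] M. Demircigil, J. Heusel, M. Löwe, S. Upgang, and F. Vermet, J. Stat. Phys. **168**, 288 (2017).

[5] H. Ramsauer *et al.*, "Hopfield networks is all you need," ICLR (2021).

[6] C. Lucibello and M. Mézard, Phys. Rev. Lett. **132**, 077301 (2024).

[7] B. Dacorogna and J. Moser, Ann. Inst. H. Poincaré Anal. Non Linéaire **7**, 1 (1990).

[8] F. Santambrogio, ESAIM Proc. Surveys **45**, 265 (2014).

[9] F. Nazarov, M. Sodin, and A. Volberg, Geom. Funct. Anal. **17**, 887 (2007); S. Chatterjee, R. Peled, Y. Peres, and D. Romik, Ann. Math. **172**, 617 (2010).

[10] N. Holden, Y. Peres, and A. Zhai, "Gravitational allocation for uniform points on the sphere," arXiv:1704.08238.

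[11] Y. Xu, Z. Liu, M. Tegmark, and T. Jaakkola, "Poisson flow generative models," NeurIPS (2022); A. Kolesov, S. I. Manukhov, V. V. Palyulin, and A. Korotin, arXiv:2502.02367.

[12] C.-K. Lee *et al.*, "Beckmann transport models: from autonomous flows to one-step maps," arXiv:2608.01692.

[13] T. M. Cover and P. E. Hart, IEEE Trans. Inf. Theory **IT-13**, 21 (1967).

[14] X. Liu, C. Gong, and Q. Liu, "Flow straight and fast," arXiv:2209.03003.

[15] M. Bagnoli and T. Bergstrom, Econ. Theory **26**, 445 (2005).
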